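# 2-ASP(Q) programs with weak constraints: Competitive abstraction refinement and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Programs with two quantifiers over optimal answer sets, 2-ASP$^w$(Q), can be evaluated by counterexample-guided abstraction refinement (CEGAR). The length of a run depends on the countermoves chosen, and a poor choice can cost an exponential factor. We show that, for ground programs, a nearly best choice can be made with calls to an ordinary ASP solver.

Let $n$ be the number of atoms of the first subprogram. We give a randomized, always correct algorithm that, for every $\sigma$, reaches the best lower bound obtainable from any $\sigma$ countermoves after an expected $O(\sigma n/\log n)$ refinements. Its expected number of solver calls is linear in $\sigma$ and polynomial in the program size. It therefore finds an optimal quantified answer set with $O(n/\log n)$ times the refinements of the best lower-bound improving run that breaks ties in the same way.

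Among algorithms that use an NP oracle and run in time polynomial in the program size and the least sufficient number of refinements, this factor is optimal under a second-level analogue of the exponential time hypothesis. It cannot be lowered to $n^{1-\varepsilon}$ unless the Polynomial Hierarchy collapses. We also obtain polynomial factors by using only random weights on atoms, and by changing only the counterexample search.

## 1 Introduction

In Answer Set Programming (ASP) (Gelfond and Lifschitz 1991), a combinatorial problem is described by a logic program and the search is left to a solver. ASP(Q) (Amendola et al. 2019) adds quantifiers over answer sets and thereby reaches every level of the Polynomial Hierarchy (PH). Its extension ASP$^w$(Q) (Mazzotta et al. 2024) admits two kinds of weak constraints. Local ones restrict a quantifier to optimal answer sets, and global ones rank the solutions.

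Cuteri et al. (2026) studied the two-quantifier fragment 2-ASP$^w$(Q). They located coherence at the second level of the PH and brave reasoning at $\Delta_3^P$, and they extended the CASPER system to evaluate such programs by CEGAR. One solver call proposes a move for the first quantifier, another looks for a countermove, and the countermove is stored to rule out later proposals. Their *lower-bound improving* strategy always proposes a cheapest remaining move. Their *upper-bound improving* strategy repeatedly improves a known solution. Each wins on some of their benchmarks.

Neither strategy controls which countermove is stored. A move may have one countermove that settles the whole instance and exponentially many that rule out nothing else. The standard bound on the number of refinements is accordingly exponential (Janota et al. 2016). This leaves a basic question: *if an instance can be solved with few refinements, can ordinary ASP calls find them?*

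This paper answers the question for ground programs. For all $\sigma$ at once, our main algorithm matches the best lower bound that any $\sigma$ countermoves can establish, using an expected $O(\sigma n/\log n)$ refinements (Theorem 1). It is thus competitive with the best lower-bound improving run under the same tie-breaking. If no losing move ties with the optimum, it is competitive with every strategy that proves optimality by countermoves. Theorem 3 gives a matching conditional lower bound on the factor.

Two variants stay closer to existing systems. The first avoids parity constraints, puts random weights on atoms, and achieves a factor $O(n^2)$. The second keeps the usual CEGAR loop, allows any policy for proposing moves, and changes only the counterexample search. It achieves a factor $O(nm)$, where $m$ is the number of atoms defined by the second subprogram (Theorem 2). We treat local weak constraints by a refinement that covers all four quantifier pairs and can be exponentially stronger than the existing one.

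Our bounds count refinements and solver calls, and not the time spent inside a call. The best possible run may itself be exponentially long. The proofs build on learning with an NP oracle and on online set cover, as Section 7 explains.

## 2 Background

### 2.1 Answer Set Programming

All programs are ground and normal, and logarithms are binary. A weak constraint $\leftarrow^\omega B\ [w@l,\vec t\,]$ charges weight $w$ at level $l$ when its body $B$ holds. Costs are compared lexicographically, starting from the highest level. We write $AS(P)$ for the answer sets of $P$ and $OptAS(P)$ for those of least cost. Checking an answer set and computing its cost take polynomial time.

A *solver call* takes an ASP program with weak constraints and returns an optimal answer set, or reports that none exists. The solver may break ties arbitrarily, but it cannot see future random choices. A call can be simulated by polynomially many NP queries.

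**Observation 1.** *Given Boolean circuits $F$ and $G$, one solver call finds an input $u$ with $F(u)=1$ that minimizes the binary number $G(u)$, or reports that $F$ is unsatisfiable.*

Indeed, each input bit is guessed by rules $a\leftarrow{\sim}na$ and $na\leftarrow{\sim}a$, and the gates are evaluated by stratified rules. A hard constraint enforces $F$, and each output bit of $G$ is charged at its own level. We can therefore describe calls by polynomial-time conditions and objectives.

### 2.2 ASP with Two Quantifiers

A 2-ASP$^w$(Q) program has the form
$$\Pi=\Box_1P_1\,\Box_2P_2:C:C^\omega ,$$
where $\Box_1,\Box_2\in\{\exists^{st},\forall^{st}\}$. The subprograms $P_1,P_2$ may contain local weak constraints, $C$ is stratified with hard constraints, and $C^\omega$ consists of global weak constraints over the atoms of $P_1$. As in Mazzotta et al. (2024), no head atom of $P_2$ occurs in $P_1$. We call $\Pi$ *alternating* if $\Box_1\ne\Box_2$, *uniform* otherwise, and *plain* if it has no weak constraints.

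Let $P_1$ have $n\ge2$ atoms and let $P_2$ have $m\ge1$ head atoms. We identify sets of atoms with bit strings and give the semantics as a game.

A *move* is an element $x\in OptAS(P_1)\subseteq\{0,1\}^n$. One initial call finds the optimal cost of $P_1$, after which moves can be recognized in polynomial time.

A *reply* is any set $y\in Y=\{0,1\}^m$ of head atoms of $P_2$. It is *legal* for $x$ if $x\cup y\in AS(P_2\cup \mathit{fix}(x))$, where $\mathit{fix}(x)$ forces the atoms of $P_1$ to their values in $x$. The cost of this answer set is denoted by $\kappa(x,y)$. The legal replies of least cost are *optimal* for $x$.

When $\Box_1=\exists^{st}$, a legal reply is *good* if $C$ is coherent with the atoms of $P_1$ and $P_2$ fixed to $x\cup y$, and *bad* otherwise. When $\Box_1=\forall^{st}$, the two words are exchanged. A move is *winning* if

- $\Pi$ is alternating and every optimal reply is good, or
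- $\Pi$ is uniform and some optimal reply is good.

All other moves are *losing*. If $\Box_1=\exists^{st}$, the winning moves are the quantified answer sets, and $\Pi$ is coherent iff one exists. If $\Box_1=\forall^{st}$, a winning move exists iff $\Pi$ is incoherent.

The *cost of a move* is its cost under $P_1\cup C^\omega$. We order moves by cost and break ties by a fixed injective polynomial-time key, such as the bit string itself. Denote this order by $\prec$, and add a greatest element $\top$ of infinite cost.

Our task is to compute $x^*$, the least winning move, where $x^*=\top$ if there is none. This decides coherence and, for a coherent existential program, gives an optimal quantified answer set. If ties are broken first in favor of an atom $a$, it also decides brave reasoning for $a$.

### 2.3 CEGAR

For an alternating program, a *countermove* to $x$ is a reply that is optimal and bad for $x$. In the refinement of Cuteri et al. (2026), a set $S$ of stored replies *excludes* $x$ if it contains a countermove to $x$. Lower-bound improving with order $\prec$ proposes the least move that is not excluded. It stops if that move is winning, and otherwise adds one of its countermoves to $S$. We call each addition of a reply to $S$ a *refinement*.

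## 3 Refining Abstractions by Cost Thresholds

A bad reply does not have to be optimal to show that a move loses. It only has to compare well with the good replies.

**Definition 1 (Refutation).** The *threshold* $g(x)$ of a move $x$ is the least cost of a good reply to $x$, or $\infty$ if there is none. A reply $y$ *beats* a value $v$ at $x$ if

- $\Pi$ is alternating, $y$ is bad for $x$, and $\kappa(x,y)\le v$; or
- $\Pi$ is uniform, and either $v=\infty$ or $y$ is legal for $x$ with $\kappa(x,y)<v$.

The reply $y$ *refutes* $x$ if it beats $g(x)$ at $x$. We write $R(x)$ for the set of replies refuting $x$, and $\mathit{Surv}(S)$ for the set of moves refuted by no member of $S$.

**Proposition 1.**

1. *In an alternating program, every countermove to $x$ refutes $x$.*
2. *A move $x$ is winning iff $R(x)=\emptyset$.*
3. *A move $x$ is in $\mathit{Surv}(S)$ iff some value $v$, equal to $\infty$ or to the cost of a good reply to $x$, is beaten at $x$ by no member of $S$.*

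*Proof.* (1) A countermove is bad and has least cost among all legal replies, so its cost is at most $g(x)$.

(2) Let $\Pi$ be alternating. A losing move has a countermove, which refutes it by (1). Conversely, suppose that $y$ refutes a winning move $x$. Since $y$ is legal, optimal replies exist. They are all good, so $g(x)$ is the optimal cost. Then $y$ is both optimal and bad, a contradiction.

If $\Pi$ is uniform, $x$ is winning iff $g(x)<\infty$ and no legal reply costs less than $g(x)$. This says exactly that $R(x)=\emptyset$.

(3) A reply that beats $v$ also beats every larger value, and $g(x)$ is the least admissible $v$. ∎

By (3) and Observation 1, one call optimizes any polynomial-time objective over the survivors, subject to any polynomial-time side condition. The call guesses a move and at most one good reply, however large $S$ is. One call also computes $g(x)$. Once $g(x)$ is known, membership in $R(x)$ is a polynomial-time test, so one more call decides whether $x$ is winning.

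We can now define the benchmark for our algorithms.

**Definition 2 (Refinement number).** Let $\mathit{lb}(S)$ be the least element of $\mathit{Surv}(S)\cup\{\top\}$. For $\sigma\ge1$, put
$$\mathit{best}(\sigma)=\max\{\mathit{lb}(S): S\subseteq Y,\ |S|\le\sigma\}.$$
The *refinement number* $s=s(\Pi)$ is the least $\sigma\ge1$ with $\mathit{best}(\sigma)=x^*$.

Intuitively, $\mathit{best}(\sigma)$ is the lower bound that a solver with perfect foresight reaches after $\sigma$ refinements. Proposition 1(2) gives $\mathit{lb}(S)\preceq x^*$ for every $S$, and $\mathit{lb}(Y)=x^*$. Hence $s$ is well defined.

The existing refinement and the obvious selection rules can all be exponentially far from this benchmark.

**Proposition 2.** *For each $k\ge1$ and each of the following properties, there is an incoherent $\exists^{st}\forall^{st}$ program of size polynomial in $k$ that has $s=1$ and that property.*

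1. *Every set of countermoves that excludes all moves has at least $2^k$ elements.*
2. *There are no local weak constraints, and lower-bound improving makes $2^k$ refinements if it takes the least countermove among those refuting the most earlier proposals.*
3. *There are no local weak constraints, and lower-bound improving makes at least $2^{k-2}$ refinements in expectation if it takes uniformly random countermoves.*

*Proof.* In each case $P_1$ guesses $x\in\{0,1\}^k$, and the cost of $x$ is its binary value.

(1) Let $P_2$ guess $u\in\{0,1\}^k$ and a bit $f$. It pays $1$ for each position where $u$ differs from $x$, and $k+1$ if $f=1$. Let $C$ require $f=1$. The only countermove to $x$ is $(x,0)$. However, $g(x)=k+1$, so $(0^k,0)$ refutes every move.

(2) Let $P_2$ guess $u\in\{0,1\}^k$, and let $C$ be violated iff $x\le u$. The reply $1^k$ refutes every move. Each countermove to the current proposal $x$ refutes all earlier proposals, so the rule takes $u=x$.

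(3) Let $P_2$ guess $u,u'\in\{0,1\}^k$, and let $C$ be violated iff $u=x$ or $u=u'=0^k$. The reply $(0^k,0^k)$ refutes every move. Each move has at least $2^k$ countermoves, and all the others refute only that move. With probability at least $1/2$, the first $2^{k-1}$ choices all miss $(0^k,0^k)$. ∎

## 4 Computing Optimal Quantified Answer Sets

The moves that need to be refuted are those below $x^*$, but $x^*$ is unknown. The losing moves above it may need exponentially more replies, so we cannot afford to refute them all.

Our algorithm guesses a budget $\sigma$ and maintains a ceiling $\theta$ that no $\sigma$ replies can push the lower bound past. It samples survivors below the ceiling and refutes as long an initial part of the sample as the budget allows. The first sample that it fails to refute becomes the new ceiling.

```
Algorithm 1

S := ∅
for σ = 1, 2, 4, ... do                          (a stage)
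    θ := ⊤
    while W := {x ∈ Surv(S) : x ≺ θ} is nonempty do    (a round)
        draw q moves from W and sort them as x_1 ⪯ ... ⪯ x_q
        compute g(x_1), ..., g(x_q)
        find τ ∈ Y^σ whose members together refute
            the longest possible prefix x_1, ..., x_j
        add the members of τ to S
        if j < q then θ := x_(j+1)
    if lb(S) is ⊤ or a winning move then return lb(S)
```

Finding $\tau$ takes one call. The program guesses $\sigma$ replies, derives $\mathit{ref}_i$ when one of them refutes $x_i$, and contains the weak constraints
$$\leftarrow^\omega{\sim}\mathit{ref}_i\ [1@(q+1-i)]\qquad(1\le i\le q).$$

### 4.1 Drawing moves

Each draw is one solver call with fresh random bits. We consider two samplers.

**Weight sampler.** Choose $r_1,\dots,r_n$ independently and uniformly from $\{1,\dots,4n\}$, and return a move of $W$ that minimizes $r\cdot x$. The objective consists of the weak constraints $\leftarrow^\omega a_i\ [r_i@1,i]$, one for each atom $a_i$ of $P_1$. With this sampler we set $q=2(\sigma m+1)$.

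**Parity sampler.** For a dimension $d$, let $h:\mathbb F_2^d\to\mathbb F_2^{d+2}$ be a uniformly random affine map, and let $z(u)$ be the number of leading zeros of $h(u)$. The sampler takes $d=n$ and returns a move of $W$ that maximizes $z$. It has an integer parameter $\lambda\ge2$, and we set $q=8\lambda(\sigma m+1)$.

The next lemma is a weighted form of the argument of Valiant and Vazirani (1986). For a function $w$ on a finite set $B$, we write $w(B)=\sum_{u\in B}w(u)$.

**Lemma 1.** *Let $B\subseteq\{0,1\}^d$, and let $w:B\to[2^{-d},2]$ satisfy $w(B)\le2$. Each $u\in B$ is the unique maximizer of $z+\log w$ on $B$ with probability at least $w(u)/16$.*

*Proof.* Say that $u$ *passes* if $z(u)+\log w(u)\ge2$. This means $z(u)\ge k(u)$, where $k(u)=\lceil2-\log w(u)\rceil$ lies between $1$ and $d+2$. The probability of passing is $2^{-k(u)}$, which lies between $w(u)/8$ and $w(u)/4$.

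The values of $h$ are pairwise independent. So, given that $u$ passes, the probability that some other element passes is at most $w(B)/4\le1/2$. If $u$ alone passes, it is the unique maximizer. ∎

### 4.2 Convergence

**Theorem 1 (Upper bound).** *For every ground 2-ASP$^w$(Q) program, Algorithm 1 returns $x^*$. For every $\sigma\ge1$, it reaches a set $S$ with $\mathit{lb}(S)\succeq\mathit{best}(\sigma)$ within the following expected numbers of refinements and solver calls.*

| Sampler | Refinements | Solver calls |
|---|---|---|
| parity | $8\sigma\lceil n/\log\lambda\rceil$ | $O(\sigma m\lambda\lceil n/\log\lambda\rceil)$ |
| weight | $O(\sigma n^2)$ | $O(\sigma mn^2)$ |

*For $\sigma=s$, these bounds cover the whole run. Counting each call as one step, the expected running time is polynomial in $|\Pi|$, $s$ and, for the parity sampler, $\lambda$.*

Thus $\lambda=n$ gives $O(sn/\log n)$ refinements, while $\lambda=2$ gives $O(sn)$ refinements and $O(snm)$ calls.

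*Proof.* We first analyze a single stage with budget $\sigma$.

*The ceiling.* We claim that $\theta\succeq\mathit{best}(\sigma)$ throughout the stage. This holds initially. By Definition 2, some $\sigma$-tuple of replies refutes every move below $\mathit{best}(\sigma)$. The samples below $\mathit{best}(\sigma)$ form a prefix of the sorted sample, so the chosen $\tau$ refutes at least that prefix. Hence $x_{j+1}\succeq\mathit{best}(\sigma)$ whenever $j<q$, which proves the claim. The stage ends when $W$ is empty, and then
$$\mathit{lb}(S)\succeq\theta\succeq\mathit{best}(\sigma).\tag{1}$$

*One round.* Let $W$ and $W'$ be the sets before and after a round. Then $W'$ is an initial segment of $W\cap\mathit{Surv}(\tau)$. It contains no sample, because each sample is either refuted by $\tau$ or lies at or above the new ceiling. In particular $W'\subsetneq W$, so every stage terminates.

Fix the history before the round. Suppose that each draw, given the earlier ones, equals $x\in W$ with probability at least $D(x)$, and that $q=(\sigma m+1)/\varepsilon$. We claim that
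$$\Pr[D(W')<\varepsilon]\ge1/2.\tag{2}$$

For each $\tau\in Y^\sigma$ with $D(W\cap\mathit{Surv}(\tau))\ge\varepsilon$, let $I_\tau$ be the shortest initial segment of that set with $D(I_\tau)\ge\varepsilon$. There are at most $2^{\sigma m}$ such segments, and they do not depend on the draws. If $D(W')\ge\varepsilon$, then $W'$ contains $I_\tau$ for the chosen $\tau$, so all draws miss that segment. By the union bound, this has probability at most $2^{\sigma m}e^{-\varepsilon q}<1/2$. This proves (2).

Call a round *successful* if $D(W')<\varepsilon$.

*Parity sampler.* Lemma 1, with the constant weight $2/|W|$, allows $D(x)=1/(8|W|)$. Here $\varepsilon=1/(8\lambda)$, so a successful round gives $|W'|<|W|/\lambda$. Initially $|W|\le2^n$. Hence the stage ends after at most $\lceil n/\log\lambda\rceil$ successes, and by (2) its expected number of rounds is at most $2\lceil n/\log\lambda\rceil$.

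*Weight sampler.* Let $D(x)$ be the probability that $x$ is the unique minimizer of $r\cdot x$ on $W$. The isolation argument of Mulmuley et al. (1987) gives $D(W)\ge3/4$. Indeed, once the other weights are fixed, at most one value of $r_i$ lets the minimum be attained both by a move containing $a_i$ and by one omitting it. So the minimum is tied with probability at most $n/(4n)$.

This distribution can be far from uniform, and a successful round may remove very few moves. We measure progress instead by
$$\Phi(W)=\mathbb E_r\Big[\min_{x\in W}r\cdot x\Big]\in[0,4n^2].$$
This quantity cannot decrease when $W$ shrinks. Here $\varepsilon=1/2$, so a successful round has $D(W\setminus W')>1/4$. Suppose that $W'$ is nonempty. For every $r$ whose unique minimizer on $W$ lies outside $W'$, the minimum rises by at least $1$, since weights are integers. Hence $\Phi(W')\ge\Phi(W)+1/4$.

The stage therefore ends after at most $16n^2+1$ successes, and its expected number of rounds is at most $32n^2+2$.

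*All stages.* Now let $\sigma$ be arbitrary, and consider the first stage whose budget is at least $\sigma$. By (1), $\mathit{lb}(S)\succeq\mathit{best}(\sigma)$ when this stage ends. The budgets up to that stage sum to less than $4\sigma$. A round makes as many refinements as its budget, and it makes $2q+2$ calls. The bounds in the table follow.

Since $\mathit{lb}(S)\preceq x^*$, the stopping test succeeds exactly when $\mathit{lb}(S)=x^*$. Thus the answer is correct, and an earlier stop also meets the claimed bound. The algorithm stops no later than the first stage whose budget is at least $s$.

Finally, the running time is polynomial in $|\Pi|$, $s$, $\lambda$ and the number of rounds. By (2), the number of rounds is stochastically dominated by a sum of polynomially many independent geometric variables of mean $2$. Each fixed moment of this sum is polynomially bounded. ∎

### 4.3 Comparison with other strategies

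**Corollary 1 (Competitiveness).** *Let $\Pi$ be alternating. Suppose that a CEGAR run ends with $\sigma\ge1$ countermoves that exclude every move cheaper than $x^*$. With the parity sampler and $\lambda=n$, Algorithm 1 raises its lower bound to the cost of $x^*$ within an expected $O(\sigma n/\log n)$ refinements. It also terminates within this bound if either*

1. *no losing move has the same cost as $x^*$, which includes the case $x^*=\top$; or*
2. *the given run is lower-bound improving with order $\prec$.*

*Proof.* Excluded moves are refuted, by Proposition 1(1). Hence $\mathit{best}(\sigma)$ has the same cost as $x^*$. In both listed cases the run excludes every move below $x^*$, so $s\le\sigma$. Now apply Theorem 1. ∎

The hypothesis holds for lower-bound improving, for upper-bound improving, and for binary search on the cost. It would also hold for a method based on unsatisfiable cores, as long as each core is proved by countermoves.

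The benchmark can be strengthened by letting a reply depend on the move. This matters when $P_2$ derives atoms from those of $P_1$.

**Corollary 2 (Strategies).** *Suppose that a Boolean circuit of size $c$ maps every move $x\prec x^*$ to a reply that refutes $x$. Then $x^*$ can be computed with solver calls in expected time polynomial in $|\Pi|$ and $c$, without knowing $c$.*

*Proof.* For $\gamma=1,2,4,\dots$, run a stage with budget $1$ in which $Y$ is replaced by the encodings of circuits of size at most $\gamma$. A circuit $f$ refutes $x$ if $f(x)$ does. Encodings have length polynomial in $\gamma$, $n$ and $m$. Winning moves are never refuted, and Proposition 1(3) still holds, so the analysis of a stage applies. Once $\gamma\ge c$, inequality (1) gives $\mathit{lb}(S)=x^*$. ∎

## 5 Competitive Counterexample Search

We now keep the usual CEGAR loop, with one refinement per losing proposal. Let $x_1,x_2,\dots$ be the losing proposals, and let $y_t\in R(x_t)$ be the reply stored for $x_t$. The policy that proposes moves may use the entire past. We require only that $x_t\in\mathit{Surv}(\{y_1,\dots,y_{t-1}\})$.

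**Definition 3 (Weighted counterexample search).** Let $c_t(y)$ be the number of moves among $x_1,\dots,x_{t-1}$ that $y$ refutes. Draw a fresh function $z$ as in Section 4.1, with $d=m$. Choose $y_t\in R(x_t)$ to maximize
$$c_t(y)+32n\,z(y).$$

The thresholds of earlier proposals are already known. So, after one call for $g(x_t)$, this search is a single call, whose weak constraints are
$$\leftarrow^\omega{\sim}\mathit{ref}_j\ [1@1,\mathit{ref},j]\quad(j<t),\qquad
\leftarrow^\omega{\sim}\mathit{zero}_i\ [32n@1,\mathit{zero},i]\quad(1\le i\le m+2).$$
Here $\mathit{ref}_j$ says that the guessed reply refutes $x_j$, and $\mathit{zero}_i$ says that $z(y)\ge i$. The same call detects a winning proposal by reporting incoherence.

Intuitively, the rule combines the greedy and the random rule of Proposition 2, each of which fails on its own.

**Theorem 2 (Arbitrary proposals).** *For every ground 2-ASP$^w$(Q) program and every proposal policy, the following holds under weighted counterexample search with probability at least $1-2^{-n}$: no reply refutes more than $32n(m+1)+1$ of the proposals.*

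*Consequently, if $\sigma$ replies refute all losing moves that the policy can propose, the expected number of refinements is at most*
$$\sigma\big(32n(m+1)+1\big)+1.$$
*For the policy that always proposes $\mathit{lb}(S)$, this holds with $\sigma=s$.*

*Proof.* Put $N=32n$, $R_t=R(x_t)$ and $w_t(y)=2^{c_t(y)/N-m}$. Let $p_t$ be the distribution of $y_t$, given everything up to and including the choice of $x_t$. The rule maximizes $z+\log w_t$ on $R_t$, so Lemma 1 gives
$$w_t(R_t)\le2\quad\Longrightarrow\quad p_t(y)\ge w_t(y)/16\ \text{ for all }y\in R_t.\tag{3}$$

Fix a move $x$, and define
$$Z_t=\mathbf 1[y_1,\dots,y_t\notin R(x)]\cdot\exp\Big(\sum_{j\le t}p_j(R(x))\Big),$$
keeping $Z_t$ constant after the loop stops. Since $(1-p)e^p\le1$, this is a nonnegative supermartingale with $Z_0=1$. By the maximal inequality, it ever reaches $e^{2n}$ with probability at most $e^{-2n}$.

There are at most $2^n$ moves, and $2^ne^{-2n}<2^{-n}$. So, with probability at least $1-2^{-n}$, this happens for no move. Assume this event. Since $x_t$ survives all earlier replies,
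$$\sum_{j<t}p_j(R_t)\le2n\qquad\text{for every }t.\tag{4}$$

We prove $w_t(R_t)\le2$ by induction on $t$. Initially $w_1(Y)=1$. Step $j$ multiplies the weights on $R_j$ by $2^{1/N}\le1+1/N$ and leaves the others unchanged. The induction hypothesis, (3) and (4) now give
$$w_t(R_t)\le1+\frac1N\sum_{j<t}w_j(R_t\cap R_j)
\le1+\frac{16}N\sum_{j<t}p_j(R_t)\le2 .$$

If $y$ refutes $x_t$, it follows that $w_t(y)\le2$, that is, $c_t(y)\le N(m+1)$. Thus $y$ refutes at most $N(m+1)+1$ proposals in total.

If $\sigma$ replies refute all losing proposals, there are then at most $\sigma(N(m+1)+1)$ of them. No losing move is proposed twice, so the exceptional event adds at most $2^{-n}\cdot2^n=1$ to the expectation. Finally, a losing proposal of the form $\mathit{lb}(S)$ lies below $x^*$, and $s$ replies refute all such moves. ∎

The probabilistic argument uses no property of the sets $R(x)$. It therefore also applies to the original refinement of Section 2.3, with "refutes" replaced by "is a countermove to". In that case the first call computes the optimal cost of a reply instead of the threshold. Changing only the counterexample search thus brings the original lower-bound improving strategy within an expected factor $O(nm)$ of its own shortest run with the same tie-breaking.

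## 6 Complexity Results for Competitive Refinement

We now show that the factor in Theorem 1 cannot be improved, under the hypotheses stated below. Plain programs suffice, and for them refuting replies and countermoves coincide.

**Definition 4 (Ratio).** A randomized algorithm with an NP oracle *has ratio $\rho$* if, on every incoherent plain $\exists^{st}\forall^{st}$ program $\Pi$, it runs in expected time polynomial in $|\Pi|+s$ and outputs a set $S$ with $\mathit{Surv}(S)=\emptyset$ and $\mathbb E|S|\le\rho(n)\,s$.

By Theorem 1, ratio $8\lceil n/\log n\rceil$ is attainable.

**Theorem 3 (Hardness).**

1. *If some algorithm has ratio $O(n^{1-\varepsilon})$ for a constant $\varepsilon>0$, then $\Sigma_2^P\subseteq\mathrm{RP}^{\mathrm{NP}}$ and the PH collapses.*
2. *If some algorithm has ratio $o(n/\log n)$, then for every $\gamma>0$ the formulas $\exists\alpha\in\{0,1\}^k\,\forall\beta\in\{0,1\}^k\,\varphi(\alpha,\beta)$ can be decided in randomized time $2^{\gamma k}\,\mathrm{poly}(|\varphi|)$ with an NP oracle.*

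The failure of the conclusion of (2) is the second-level analogue of the exponential time hypothesis mentioned in the abstract. Under that hypothesis, the best attainable ratio has order $n/\log n$.

*Proof.* Given such a formula and an even $t\ge2$, we build a plain program. The subprogram $P_1$ guesses $x=(\beta_1,\dots,\beta_t)\in(\{0,1\}^k)^t$, using $n=2tk$ atoms. The subprogram $P_2$ guesses a bit $f$, a string $\alpha\in\{0,1\}^k$ and a string $x'\in\{0,1\}^{tk}$. The program $C$ is violated iff
$$\Big(f=0\ \wedge\ \bigwedge_{i\le t}\varphi(\alpha,\beta_i)\Big)\ \vee\ \big(f=1\ \wedge\ x'=x\big).$$
The second disjunct makes every move losing, so the program is incoherent.

If the formula is true, a reply with $f=0$ and a witness $\alpha$ refutes every move. Hence $s=1$.

If the formula is false, every set of at most $t/2$ replies leaves a survivor. To see this, take each legal reply with $f=0$, and place a string $\beta$ falsifying $\varphi(\alpha,\beta)$ in its own block among the first $t/2$. The last $t/2$ blocks can be filled in $2^{kt/2}>t/2$ ways, while each reply with $f=1$ refutes only one move.

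Choose $t$ with $\rho(2tk)\le t/8$. Run the algorithm for four times its expected time bound for $s=1$. Accept iff it outputs at most $t/2$ replies that leave no survivor. A false formula is never accepted. For a true formula, Markov's inequality shows that each of the two limits is exceeded with probability at most $1/4$. So a true formula is accepted with probability at least $1/2$. The test takes time polynomial in $t$, $k$ and $|\varphi|$.

In case (1), a value of $t$ polynomial in $k$ suffices, which gives $\Sigma_2^P\subseteq\mathrm{RP}^{\mathrm{NP}}$. The implication from $\mathrm{NP}\subseteq\mathrm{BPP}$ to $\mathrm{PH}=\mathrm{BPP}$ (Zachos 1988) holds relative to every oracle. Hence $\mathrm{PH}=\mathrm{BPP}^{\mathrm{NP}}\subseteq\Sigma_3^P$.

In case (2), fix $\delta>0$ and take $t=2^{\lceil\delta k\rceil}$. Then $n/\log n\le2t/\delta$, so $\rho(n)\le t/8$ for all large $k$. The running time is $2^{O(\delta k)}\,\mathrm{poly}(|\varphi|)$, where the constant in the exponent does not depend on $\delta$. ∎

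Three other features of our results are also hard to remove.

**Tie-breaking.** Every coherent plain $\exists^{st}\forall^{st}$ program has a lucky run that proposes a winning move at once. An algorithm that matched such runs up to a polynomial would find winning moves in expected polynomial time. This would give $\Sigma_2^P\subseteq\mathrm{RP}^{\mathrm{NP}}$. Some condition on ties is therefore needed in Corollary 1, unless the PH collapses.

**Two quantifiers.** Consider plain $\exists^{st}\forall^{st}\exists^{st}$ programs whose first subprogram is empty. Incoherence of these programs is $\Sigma_2^P$-hard, and a single countermove to the first quantifier always proves it. So, unless the PH collapses, no correct algorithm with an NP oracle runs in expected time polynomial in the program size and the number of such countermoves needed.

**Randomness.** A language in $\mathrm S_2^P$ has a polynomial-time predicate $V$ such that $\exists x\forall y\,V$ holds on positive instances and $\exists y\forall x\,\neg V$ holds on negative ones. The associated program has $s=1$ on negative instances. A deterministic version of Theorem 1, run with a time limit, would thus prove $\mathrm S_2^P\subseteq\mathrm P^{\mathrm{NP}}$. To our knowledge, this inclusion is open.

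## 7 Related Work

CEGAR for quantified Boolean formulas was developed by Janota et al. (2016), who bound the number of iterations by $\min(2^n,2^m)$. Learned heuristics for this loop have been studied experimentally (Yang et al. 2019). The game for 2-ASP$^w$(Q) and lower-bound improving by refinement are due to Cuteri et al. (2026). Letting the first player guess a reply, as in Proposition 1(3), follows their membership proof. Comparing that reply with stored ones resembles value-function cuts in bilevel programming (Lozano and Smith 2017).

The closest guarantees come from complexity theory and functional synthesis. Bshouty et al. (1996) introduced halving by sampling with an NP oracle. In our terms, Cai (2007) refutes plain programs with $s=1$ in randomized polynomial time with such an oracle, and Fortnow et al. (2008) extend this to succinct zero-sum games. Hirsch and Volkovich (2026) replace the randomness by an approximate counting oracle. Juba and Meel (2026) synthesize Skolem functions in time polynomial in the sizes of the specification and of a smallest sufficient set of witnesses.

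Polynomial dependence on $s$ was therefore already known for plain incoherent programs, and a binary search on costs would carry a polynomial bound over to global weak constraints. Theorem 1 goes further in several ways. It attains the conditionally optimal ratio for every intermediate bound, with no extra factor for the unknown optimum. It uses a number of calls linear in $s$, and it allows local weak constraints. Its weight sampler also dispenses with the hashing-based sampling or counting on which, to our knowledge, the earlier algorithms rely. Theorem 2 needs no control over the proposed moves at all.

Several of our tools are borrowed. Inequality (2) is an $\varepsilon$-net argument of the kind used by Clarkson (1995), and Corollary 2 follows the circuit-learning idea of Bshouty et al. (1996). Barvinok and Samorodnitsky (2007) studied the expected optimum of a random linear function as a measure of the size of a set. Theorem 2 adapts the online set cover method of Alon et al. (2009) to exponentially many implicit sets and elements, with one optimization call per choice. Ermon et al. (2013) combined hashing with optimization for counting. Theorem 3(1) is a simple counterpart of the inapproximability results for succinct set cover that begin with Umans (1999).

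## 8 Conclusion

For ground 2-ASP$^w$(Q) programs, randomization and ordinary ASP calls come within an expected factor $O(n/\log n)$ of the best choice of countermoves, for a fixed tie-breaking order. Under the hypothesis of Section 6, no smaller order of growth is possible. Polynomial factors remain available without parity constraints, and inside the existing CEGAR loop.

We have not implemented these methods. Their solver calls are larger than those of the original loop, and experiments are needed to see when the saved refinements pay for this. It also remains open whether random weights on atoms can attain the optimal ratio.
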